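\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Lower tail of the rightmost chiral eigenvalue]{Sharp lower tail and an $n^{-4/9}$ barrier for the rightmost eigenvalue of maximally non-Hermitian chiral Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M_{n,v}$ be the rightmost eigenvalue, scaled so as to converge to $1$, of the complex Gaussian chiral Dirac matrix with $v$ zero modes and $\tau=0$. Ma and Meng showed that its Gumbel normalization, its Berry--Esseen rate and its upper moderate deviations depend on $(n,v)$ only through $s_n=4n(n+v)/(2n+v)$. We determine how far into the lower tail this remains true. For every $h_n\to0$ and every $v=v(n)\ge0$ we prove, with $x=\sqrt{s_n}\,h_n$, that
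\[
\log\PP(M_{n,v}\le e^{-h_n/2})=-s_n^{1/4}F(x)+G(x)+(C_{n,v}+o(1))s_n^{-1/4}x_+^{9/2}+O(n^{-1/5}),
\]
where $F$, $G$ and $C_{n,v}$ are explicit. Hence $\PP(M_{n,v}\le1-d_n)$ decays at speed $n^2d_n^{7/2}$ when $n^{-1/2}\ll d_n\ll1$, and it is asymptotic to a function of $s_n$ and $d_n$ alone when $0\le d_n\ll n^{-4/9}$. An explicit pair of ensembles shows that the exponent $4/9$ cannot be improved, even by an affine renormalization. The expansion is proved more generally for determinantal Coulomb gases whose potential is radial, subharmonic and regular at the edge, confined by a star-shaped wall with one symmetric nondegenerate contact point.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60B20, 60F10, 60G70.

\section{Introduction}

The spectral radius and the rightmost eigenvalue of a complex Ginibre matrix both have Gumbel fluctuations \cite{Rider,Bender,CESX}, and their upper tails can be read from the one-point function \cite{BLO}. Lower tails are harder, because many eigenvalues have to move together. For the spectral radius, the independence of the moduli \cite{Kostlan} leads to a third-order transition \cite{CMV} and to precise expansions \cite{Charlier}.

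For the rightmost eigenvalue the constraint is a straight wall, which destroys rotation invariance. The associated equilibrium problem was studied in \cite{ASZ}. It was solved explicitly only very recently, for Ginibre and elliptic Ginibre matrices confined to a half-plane or a strip \cite{Half,Index,Strip}. These solutions concern quadratic potentials, and they give the rate at speed $n^2$ for a fixed wall.

We consider the chiral model of Osborn \cite{Osborn} at maximal non-Hermiticity, $\tau=0$. Let $A_1,A_2$ be independent $(n+v)\times n$ matrices whose entries are independent centered complex Gaussians with second absolute moment $1/n$, and let
\[
\mathcal D=\begin{pmatrix}0&A_1\\A_2^*&0\end{pmatrix}.
\]
The nonzero eigenvalues of $\mathcal D$ are $\pm\sigma_1,\dots,\pm\sigma_n$, where $\Re\sigma_j>0$ and $(\sigma_j)$ has density proportional to
\begin{equation}\label{jpdf}
\prod_{i<j}|z_i^2-z_j^2|^2\prod_{j=1}^n|z_j|^{2v+2}K_v(2n|z_j|^2).
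\end{equation}
Here $K_v$ is the modified Bessel function. Unless $v=o(n)$, the potential is not asymptotically quadratic in $z$. Put
\[
M_{n,v}=\Bigl(\frac n{n+v}\Bigr)^{1/4}\max_j\Re\sigma_j,\qquad s_n=\frac{4n(n+v)}{2n+v}.
\]

Akemann and Bender \cite{AB} obtained the Gumbel limit for fixed $v$, and Ma and Wang \cite{MW} studied deviations of the extreme moduli. Ma and Meng \cite{MM} treated $M_{n,v}$ for arbitrary $v=v(n)$. With a normalization depending only on $s_n$, they found that its Kolmogorov distance to the Gumbel law is asymptotic to $25(\log\log s_n)^2/(16e\log s_n)$. They also obtained the upper large deviations, and showed that $\log\PP(M_{n,v}\ge1+d_n)\sim-2s_nd_n^2$ when $\sqrt{\log n/n}\ll d_n\ll1$.

Thus all their results near the edge involve the single parameter $s_n$, and their deviation results concern only the upper tail. We find the lower tail on all vanishing scales, and with it the point at which a one-parameter description becomes impossible.

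Let $\Phi$ be the standard normal distribution function, $\psi=\log\Phi$ and $\phi_x(y)=\psi(y^2-x)$. Define
\begin{gather*}
F(x)=-\frac1\pi\int_0^\infty\sqrt r\,\psi(r-x)\,dr,\qquad
G(x)=\frac1{16\pi^2}\iint_{\RR^2}\Bigl(\frac{\phi_x(y)-\phi_x(y')}{y-y'}\Bigr)^2dy\,dy',\\
C_{n,v}=\frac{22}{315\pi}-\frac{16}{81\pi^3}+\frac{16}{315\pi}\Bigl(\frac v{2n+v}\Bigr)^2.
\end{gather*}

\begin{thm}\label{main}
Let $v=v(n)\ge0$ be arbitrary, let $h_n\to0$ be real, and put $x=\sqrt{s_n}\,h_n$. Then, as $n\to\infty$,
\[
\log\PP(M_{n,v}\le e^{-h_n/2})=-s_n^{1/4}F(x)+G(x)+(C_{n,v}+o(1))\,s_n^{-1/4}x_+^{9/2}+O(n^{-1/5}).
\]
\end{thm}

For fixed $x$ this determines the probability, which decays at speed $n^{1/4}$, up to a factor $1+O(n^{-1/5})$. For large $x$ it gives the lower moderate deviations, and three terms of the large deviation rate near the edge.

\begin{thm}\label{moderate}
For arbitrary $v=v(n)\ge0$ and $n^{-1/2}\ll d_n\ll1$,
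\begin{equation}\label{mdp}
\lim_{n\to\infty}\frac{\log\PP(M_{n,v}\le1-d_n)}{s_n^2d_n^{7/2}}=-\frac{64\sqrt2}{105\pi}.
\end{equation}
Moreover, as $h\downarrow0$,
\begin{equation}\label{ldp}
\limsup_{n\to\infty}\,\sup_{v\ge0}\Bigl|\frac{\log\PP(M_{n,v}\le e^{-h/2})}{s_n^2}+\frac{8h^{7/2}}{105\pi}-\frac{h^4}{9\pi^2}-C_{n,v}h^{9/2}\Bigr|=o(h^{9/2}).
\end{equation}
\end{thm}

The next result gives the exact range of the one-parameter description in the lower tail.

\begin{thm}\label{barrier}
{\rm(1)} Let $v=v(n)\ge0$, $0\le d_n\to0$ and $x=-2\sqrt{s_n}\log(1-d_n)$. Then
\[
\PP(M_{n,v}\le1-d_n)\sim\exp\bigl(-s_n^{1/4}F(x)+G(x)\bigr)
\]
if and only if $n^{4/9}d_n\to0$.

{\rm(2)} The ensembles $(n,v)=(4j,0)$ and $(n,v)=(3j,3j)$ have the same parameter $s=8j$. For $0\le d_j\to0$,
\[
\log\frac{\PP(M_{3j,3j}\le1-d_j)}{\PP(M_{4j,0}\le1-d_j)}=\Bigl(\frac{256\sqrt2}{2835\pi}+o(1)\Bigr)s^2d_j^{9/2}+o(1).
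\]

{\rm(3)} There are no sequences $a_j>0$, $b_j\in\RR$ such that $\PP(a_jM_{3j,3j}+b_j\le t)\sim\PP(M_{4j,0}\le t)$ at each of the three points $t=1-i\,(8j)^{-4/9}$, $i=1,2,3$.
\end{thm}

These theorems follow from a result for general radial weights and curved walls. Consider points $e^{\xi_j+i\theta_j}$, $1\le j\le n$, write $w_j=e^{-\xi_j-i\theta_j}$, and suppose that $(\xi_j,\theta_j)_j$ has a probability density proportional to
\begin{equation}\label{gas}
\prod_{i<j}|w_i-w_j|^2\prod_{j=1}^ne^{-sV(\xi_j)}.
\end{equation}
The function $V$ and the numbers $s,\beta$ may depend on $n$. We assume the following, with $K$ and $B$ independent of $n$.
\begin{itemize}
\item[(V)] $V\in C^2(\RR)$ is convex, $n/K\le s\le Kn$, $|\beta|\le K$, $|V'(0)|\le K/s$, and
\[
|V''(\xi)-1-\beta\xi|\le K(\xi^2+s^{-1})\qquad(|\xi|\le1).
\]
\item[(B)] $B:(-\pi,\pi]\to[0,\infty]$ is measurable and is bounded away from zero outside each neighborhood of $0$. Near $0$ it is smooth and even, with $B(\theta)=\kappa\theta^2+\kappa_4\theta^4+O(\theta^6)$ and $\kappa>0$.
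\end{itemize}

\begin{thm}\label{general}
Assume {\rm(V)} and {\rm(B)}. Let $h=h_n\to0$ and $x=\sqrt s\,h$. Then
\[
\log\PP\bigl(\xi_j\le B(\theta_j)-h\ \ \forall j\bigr)=-\frac{s^{1/4}}{2\sqrt\kappa}F(x)+G(x)+(C_*+o(1))s^{-1/4}x_+^{9/2}+O(n^{-1/5}),
\]
where
\[
C_*=\frac{8\beta+2\kappa_4/\kappa^2}{315\pi\sqrt\kappa}+\frac{32\sqrt\kappa}{9\pi}\,c_0,\qquad c_0=\frac1{105}-\frac1{9\pi^2}.
\]
\end{thm}

\begin{rmk}
Condition (V) covers random normal matrices with a fixed radial subharmonic $C^4$ potential that is strictly subharmonic at the outer edge, once that edge is scaled to the unit circle. For quadratic potentials and straight walls, the behavior of the speed-$n^2$ rate near the edge, including the exponent $7/2$, is contained in the explicit solutions of \cite{Half,Index,Strip}. Theorem \ref{general} shows that this exponent and the functions $F,G$ are universal in the above class, and it reaches the constant term in the window $n^{4/9}h=O(1)$. We do not compute the full rate function for a wall at a fixed distance from the edge, and we do not treat $\tau\neq0$.
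\end{rmk}

The argument of \cite{MM} replaces a Fredholm determinant by the exponential of a trace, which requires the restricted kernel to be small. It is not small here. We instead factor the determinant into extremal problems for polynomials, and bound each factor from both sides using one harmonic function. The lower bound applies Szeg\H{o}'s geometric mean inequality on a family of curves. Foliating a planar weight by curves is an idea of Hedenmalm and Wennman \cite{HW}. Our curves are conditional quantiles, which remain controlled when the wall touches only part of the edge. The upper bound uses a one-sided approximation in the spirit of Beurling and Selberg. The terms $F$ and $G$ have the form familiar from Toeplitz determinants with slowly varying symbols \cite{KMS,MS}, although those theorems are not used.

Section 2 contains the lemmas and the two-sided bound. The theorems are proved in Section 3, and the remaining lemmas in Section 4.

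We write $f\lesssim g$ or $f=O(g)$ if $|f|\le Cg$ for large $n$, with $C$ depending only on $K$ and $B$. The relation $f\ll g$ means $f/g\to0$, and $f\sim g$ means $f/g\to1$. On the circle, $\av f=\frac1{2\pi}\int_{-\pi}^\pi f$, and norms and convolutions refer to this normalized measure. The operator $|D|$ multiplies $e^{ij\theta}$ by $|j|$, so that $\||D|f\|_2=\|f'\|_2$. Its counterpart on the line is $|D|_\RR$. A function $L(\xi,\theta)$ is called harmonic if it is harmonic in $w=e^{-\xi-i\theta}$, including at $w=0$, where its value is denoted by $L(\infty)$.

\section{Preliminaries}

Since $1+\psi''(z)$ is the variance of a standard normal variable conditioned to be at most $z$, and by the asymptotic expansion of Mills' ratio,
\begin{equation}\label{psi}
\begin{gathered}
-1\le\psi''\le0,\qquad\psi''(-\infty)=-1,\qquad\psi'''\in L^1(\RR),\qquad\psi'(z)=(-z)_++O(1),\\
|\psi(z)|+|\psi'(z)|+|\psi''(z)|\lesssim(1+z)e^{-z^2/2}\qquad(z\ge0).
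\end{gathered}
\end{equation}
We begin with four auxiliary lemmas.

\begin{lem}\label{bessel}
Let $s=s_n$ and $e^{-sV(\xi)}=e^{(2n+v)\xi}K_v(2\sqrt{n(n+v)}\,e^\xi)$. For $n\ge3$ and all $v\ge0$, condition {\rm(V)} holds with an absolute constant $K$ and $\beta=1+v^2/(2n+v)^2$.
\end{lem}

\begin{lem}\label{quantile}
Let $W(\xi,t)$ and $b(t)>\xi_0$ be $C^2$, with $W_{\xi\xi}\ge s/2$. Let $u(\omega,t)$, $0<\omega<1$, be the $\omega$-quantile of the density proportional to $e^{-W(\cdot,t)}$ on $[\xi_0,b(t)]$. Then $u$ is $C^2$ in $t$ and
\[
|\partial_tu|\le|b'(t)|+\frac2s\sup_\xi|W_{\xi t}(\xi,t)|.
\]
In particular, the quantiles of two such densities, with exponents $W^0,W^1$ on the same interval, differ by at most $\frac2s\sup|\partial_\xi(W^1-W^0)|$.
\end{lem}

\begin{lem}\label{harmonic}
Let $u$ be a $C^2$ function on the circle with $\|u'\|_\infty\le1$. The harmonic measure of $\{\xi>u(\theta)\}$ seen from $w=0$ has the form $\varpi(\theta)\,d\theta/2\pi$, with $\varpi>0$ and $\|\varpi-1\|_2\le3\|u'\|_2$.
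\end{lem}

\begin{lem}\label{integrals}
{\rm(1)} Let $U(y)=(1-y^2)_+$ and $Q=|D|_\RR(U^2)$. Then $Q$ is bounded and
\[
\frac18\int_{|y|>1}Q^2-\frac12\int_\RR U\bigl(Q\,|D|_\RR U-U'\,(U^2)'\bigr)=64c_0.
\]
{\rm(2)} We have $G(x)=\frac1{8\pi}\int_\RR\phi_x|D|_\RR\phi_x$, $|G'(x)|\lesssim(1+|x|)^3$ and $|G''(x)|\lesssim(1+|x|)^2$. Both $F$ and $G$ are $O(e^{-x^2/3})$ as $x\to-\infty$. As $x\to+\infty$,
\[
F(x)\sim\frac{8x^{7/2}}{105\pi},\qquad F'(x)\sim\frac{4x^{5/2}}{15\pi},\qquad G(x)\sim\frac{x^4}{9\pi^2}.
\]
\end{lem}

From now on we work in the setting of Theorem \ref{general}, and denote its probability by $P$. For $0\le k<n$ let $p_k$ be the probability density proportional to $e^{-2k\xi-sV(\xi)}$. By Andr\'eief's identity, $P$ is a ratio of two Gram determinants of $1,w,\dots,w^{n-1}$. Orthogonalizing from the highest power downward gives
\begin{equation}\label{product}
P=\prod_{k=0}^{n-1}H_k,\qquad
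H_k=\min_f\Bigl\langle\int_{-\infty}^{B(\theta)-h}|f(e^{-\xi-i\theta})|^2p_k(\xi)\,d\xi\Bigr\rangle,
\end{equation}
where $f$ runs over polynomials of degree at most $n-1-k$ with $f(0)=1$. Since $B\ge0$ and $\av{|f|^2}\ge1$ on each circle,
\begin{equation}\label{trivial}
\int_{-\infty}^{-h}p_k\le H_k\le1.
\end{equation}

We use the scales
\[
\delta=\max(h,s^{-49/100}),\quad\eps=\sqrt\delta,\quad S=s\delta^2,\quad\Lambda=\log(1/\delta),\quad\Delta=100\delta.
\]
Then $\delta\to0$ and $S\ge s^{1/50}$. Every fixed power of $\Lambda$ is both $o(\sqrt S)$ and $o(1/\eps)$, and $e^{-S}$ is smaller than every power of $s$. Our aim is to find $\log H_k$ up to $o(S\eps^3)$.

Assume $|h|\le\delta$ and $0\le k\le k_0:=\lfloor2s\delta\rfloor$. All estimates below are uniform in $k$. Put
\[
c=2k/s\in[0,4\delta],\qquad a=h-c\in[-5\delta,\delta].
\]
Translating $\xi$ preserves the class of polynomials in \eqref{product}. We may therefore replace the wall by $B-a$ and the density by
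\[
p(\xi)=p_k(\xi-c)=:\gamma(\xi)e^{-Y(\xi)},
\]
where $\gamma$ is the $N(0,1/s)$ density. By (V), for $|\xi|\le2\Delta$,
\begin{equation}\label{Y}
Y(\xi)-Y(0)=\frac{s\beta}6\bigl((\xi-c)^3+c^3\bigr)+o(S\delta),\qquad|Y'|\lesssim S,\qquad|Y''|\lesssim s\delta.
\end{equation}
As $\int p=1$, this implies $p(\xi)\le e^{o(S)-s\xi^2/2}$ on that interval. Outside it, $\log p$ decreases at rate at least $1.9s\Delta$, by concavity. Hence, for large $n$,
\begin{equation}\label{tail}
\int_{|\xi|\ge r\delta}e^{s\Delta(|\xi|-2\Delta)_+}p(\xi)\,d\xi\le e^{-r^2S/3}\qquad(1\le r\le100).
\end{equation}

Next we cap the wall. Fix a smooth nondecreasing $\chi_1$ with $\chi_1(r)\le r$, equal to $r$ on $[0,\frac12]$ and to $\frac34$ on $[1,\infty]$. Let
\[
b=\Delta\chi_1(B/\Delta)-a.
\]
For large $n$, the function $b$ is smooth, even, and nondecreasing on $[0,\pi]$. It is constant outside an interval $J=[-C\eps,C\eps]$, and
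\begin{equation}\label{b}
-\delta\le b\le\min(\Delta,B-a),\qquad|b^{(r)}|\lesssim\delta\eps^{-r}\quad(1\le r\le3).
\end{equation}
Also, $b=B-a$ wherever $b<\Delta/4$.

The log-mass and the mean of $\gamma$ restricted to $(-\infty,b(\theta)]$ are
\[
\ell=\psi(\sqrt s\,b),\qquad\mu=-s^{-1/2}\psi'(\sqrt s\,b).
\]
Let $T$ multiply $e^{ij\theta}$ by $\chi(\delta j)$, where $\chi:\RR\to[0,1]$ is a fixed smooth even function, supported in $[-1,1]$ and equal to $1$ near $0$. Define
\begin{equation}\label{L}
\begin{gathered}
\ell_0=T\ell,\qquad q=|D|\ell_0,\qquad\ell_1=q\,T\mu,\qquad L(\xi,\cdot)=e^{-\xi|D|}(\ell_0+\ell_1),\\
m(\theta)=\log\int_{-\Delta}^{b(\theta)}p(\xi)e^{-L(\xi,\theta)}\,d\xi.
\end{gathered}
\end{equation}
Thus $L$ is a real harmonic polynomial in $w$, chosen to make $m$ small. Let $u(\omega,\theta)$ be the $\omega$-quantile of the density $pe^{-L-m}$ on $[-\Delta,b(\theta)]$. We measure functions of $\theta$ by
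\[
\NN(f)=\eps^{-1}\|f\|_1+\|f'\|_1.
\]
This norm satisfies $\|f\|_\infty\lesssim\NN(f)$, $\|f\|_2\lesssim\eps^{1/2}\NN(f)$ and $\NN(fg)\lesssim\NN(f)\NN(g)$.

\begin{lem}\label{estimates}
For large $n$:
\begin{itemize}
\item[(1)] $|L|\le S$ on $\{\xi\ge-2\Delta\}$;
\item[(2)] $\|\partial_\theta u(\omega,\cdot)\|_\infty\lesssim\eps$ and $\|\partial_\theta u(\omega,\cdot)\|_2^2\lesssim\eps^3$, uniformly in $\omega$;
\item[(3)] $\NN(m)\lesssim S\delta\Lambda^2$.
\end{itemize}
\end{lem}

\begin{lem}\label{value}
With $x_k=\sqrt s\,a=x-2k/\sqrt s$,
\begin{align*}
L(\infty)+\av m={}&\frac{s^{-1/4}}{2\pi\sqrt\kappa}\int_\RR\phi_{x_k}+\frac2{\sqrt s}G'(x_k)
+sa_+^{7/2}\Bigl(\frac{2\kappa_4}{35\pi\kappa^{5/2}}+\frac{32\sqrt\kappa}\pi c_0\Bigr)\\
&+\frac{s\beta}{12\pi}\int_{\kappa\theta^2<a}\bigl((h-\kappa\theta^2)^3-c^3\bigr)d\theta+o(S\eps^3).
\end{align*}
\end{lem}

The following two-sided bound is the central step.

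\begin{lem}\label{sandwich}
$\log H_k=L(\infty)+\av m+o(S\eps^3)$.
\end{lem}

\begin{proof}
\emph{Lower bound.} Let $f$ be admissible in \eqref{product}. Restrict the integral to $-\Delta\le\xi\le b(\theta)$ and substitute $\xi=u(\omega,\theta)$. The result is
\[
\int_0^1\bigl\langle(|f|^2e^{L+m})|_{\xi=u(\omega,\theta)}\bigr\rangle\,d\omega.
\]
Fix $\omega$ and let $\varpi$ be the harmonic density of the curve $\xi=u(\omega,\theta)$. On this curve $\av{\varpi L}=L(\infty)$, and $\av{\varpi\log|f|^2}\ge0$ by subharmonicity. Jensen's inequality and $\log\varpi\le\varpi-1$ give
\begin{align*}
\log\av{|f|^2e^{L+m}}&\ge\bigl\langle\varpi\,(\log|f|^2+L+m-\log\varpi)\bigr\rangle\\
&\ge L(\infty)+\av m-\|\varpi-1\|_2\|m\|_2-\|\varpi-1\|_2^2.
\end{align*}
By Lemmas \ref{harmonic} and \ref{estimates}, the last two terms are $O(S\delta^2\Lambda^2+\eps^3)=o(S\eps^3)$, uniformly in $\omega$ and $f$.

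\emph{Upper bound.} We first majorize $m$ by a harmonic function. Put $\Omega(\theta)=\Delta/(\Delta+|\theta|)$ on $[-\pi,\pi]$ and $g=\Omega*|m'|$. Let $2\Delta\le r\le4\Delta$. The Poisson kernel of $e^{-r|D|}$ has mass $O(\Omega(\theta))$ outside $[-|\theta|,|\theta|]$. Writing increments of $m$ as integrals of $m'$, we obtain
\[
|m-e^{-r|D|}m|\lesssim g.
\]
The same kernel has mass bounded below on $[-\Delta,\Delta]$, and $g$ changes by a factor at most $2$ over distance $\Delta$. Hence $g\lesssim e^{-r|D|}g$. For a large absolute constant $C_1$, the function
\[
L_2(\xi,\cdot)=e^{-(\xi+3\Delta)|D|}(m+C_1g)
\]
is therefore harmonic on $\{\xi>-3\Delta\}$ and satisfies $L_2\ge m$ for $|\xi|\le\Delta$. By Lemma \ref{estimates}(3), $|L_2|\lesssim\NN(m)=o(S)$ and
\begin{equation}\label{L2}
L_2(\infty)=\av m+O(\delta\Lambda\|m'\|_1)=\av m+O(S\delta^2\Lambda^3).
\end{equation}

Let $\widetilde L=L+L_2$, so that $|\widetilde L|\le2S$ on $\{\xi\ge-2\Delta\}$. Let $f=\sum f_jw^j$ be the analytic function with $f(0)=1$ and $|f|^2=e^{\widetilde L(\infty)-\widetilde L}$. Since $L_2\ge m$,
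\[
\Bigl\langle\int_{-\Delta}^b|f|^2p\,d\xi\Bigr\rangle\le e^{\widetilde L(\infty)}.
\]
Parseval's identity gives $\sum|f_j|^2e^{4j\Delta}\le e^{4S}$. Truncate $f$ at degree $\lfloor s\Delta/2\rfloor$ and call the result $f_*$. It is admissible, because this degree and $k_0$ are $o(n)$. On the circle with coordinate $\xi$,
\[
\av{|f-f_*|^2}\le e^{4S-s\Delta^2}\quad(\xi\ge-\Delta),\qquad
\av{|f_*|^2}\le e^{4S+s\Delta(|\xi|-2\Delta)_+}\quad(\xi\in\RR).
\]
The region $\{\xi\le B-a\}$ is contained in $\{-\Delta\le\xi\le b\}\cup\{|\xi|\ge\Delta/4\}$. The triangle inequality and \eqref{tail} with $r=25$ give
\[
\sqrt{H_k}\le e^{\widetilde L(\infty)/2}+2e^{-100S}.
\]
As $\widetilde L(\infty)\ge-2S$, the upper bound follows from \eqref{L2}.
\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{general}}
The ratio $p_{k+1}/p_k$ is decreasing, so the laws $p_k$ decrease stochastically in $k$. If $h<-\delta$, then \eqref{trivial} and \eqref{tail} for $k=0$ give $\log P=O(ne^{-S/3})$. In this case $F(x)$ and $G(x)$ are $O(e^{-S/3})$, and the assertion holds.

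Suppose $|h|\le\delta$. By \eqref{trivial} and \eqref{tail} for $k=k_0$, the indices $k>k_0$ contribute $O(ne^{-S})$ to $\log P$. To the other $O(s\delta)$ indices we apply Lemmas \ref{value} and \ref{sandwich}. Their errors add up to $o(s^2\delta^{9/2})$.

The points $x_k$ have spacing $2/\sqrt s$, with $x_0=x$, $|x_k|\le5\sqrt S$ and $x_{k_0}\le-2\sqrt S$. The function $t\mapsto\int\phi_t$ is monotone, and it is $O(S^{5/4})$ on this range. Therefore
\begin{align*}
\sum_{k\le k_0}\frac{s^{-1/4}}{2\pi\sqrt\kappa}\int_\RR\phi_{x_k}
&=\frac{s^{1/4}}{4\pi\sqrt\kappa}\int_0^\infty\!\!\int_\RR\psi(y^2+r-x)\,dy\,dr+O(s\delta^{5/2})\\
&=-\frac{s^{1/4}}{2\sqrt\kappa}F(x)+O(s\delta^{5/2}).
\end{align*}
By Lemma \ref{integrals}(2),
\[
\sum_{k\le k_0}\frac2{\sqrt s}G'(x_k)=G(x)+O(s\delta^3).
\]
Both errors are $o(s^2\delta^{9/2})$, since $S\to\infty$. Up to an error of the same kind, $\sum_ksa_+^{7/2}$ equals $s^2h_+^{9/2}/9$. Likewise, with $r(\theta)=(h-\kappa\theta^2)_+$, the terms containing $\beta$ add up to
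\[
\frac{s^2\beta}{24\pi}\int_\RR\int_0^{r(\theta)}\bigl(r(\theta)^3-c^3\bigr)dc\,d\theta
=\frac{s^2\beta}{32\pi}\int_\RR r(\theta)^4d\theta=\frac{8\beta\,s^2h_+^{9/2}}{315\pi\sqrt\kappa}.
\]
We conclude that
\[
\log P=-\frac{s^{1/4}}{2\sqrt\kappa}F(x)+G(x)+C_*s^2h_+^{9/2}+o(s^2\delta^{9/2}).
\]
Finally, $s^2h_+^{9/2}=s^{-1/4}x_+^{9/2}$ and $s^2\delta^{9/2}\le s^2h_+^{9/2}+s^{-41/200}$. \qed

\subsection{Proof of Theorem \ref{main}}
Substitute $z^2=\sqrt{(n+v)/n}\,e^{\xi+i\theta}$ in \eqref{jpdf}. The area element is proportional to $e^\xi d\xi\,d\theta$. Passing to the variables $w_j$ in the Vandermonde factor produces $\prod_je^{2(n-1)\xi_j}$. We obtain \eqref{gas} with the function $V$ of Lemma \ref{bessel}.

Since $M_{n,v}=\max_je^{\xi_j/2}\cos(\theta_j/2)$, the event $\{M_{n,v}\le e^{-h/2}\}$ corresponds to
\[
B(\theta)=-2\log\cos(\theta/2)=\frac{\theta^2}4+\frac{\theta^4}{96}+O(\theta^6).
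\]
Theorem \ref{general} applies with $\kappa=1/4$ and $\kappa_4/\kappa^2=1/6$, and
\[
C_*=\frac{16\beta+6}{315\pi}-\frac{16}{81\pi^3}=C_{n,v}.
\]
This proves the theorem. \qed

\subsection{Proof of Theorem \ref{moderate}}
Take $h_n=-2\log(1-d_n)\sim2d_n$, so that $1\ll x\ll\sqrt{s_n}$. By Lemma \ref{integrals}(2), the first term in Theorem \ref{main} dominates and is asymptotic to $-\frac8{105\pi}s_n^2h_n^{7/2}$. This is \eqref{mdp}.

Suppose that \eqref{ldp} fails. Then there are $\eta>0$ and $h_j\downarrow0$ such that, for each $j$, the absolute value in \eqref{ldp} exceeds $\eta h_j^{9/2}$ for some pairs $(n_j,v_j)$ with $n_j$ arbitrarily large. For fixed $h>0$,
\[
s^{-7/4}F(\sqrt s\,h)\to\frac{8h^{7/2}}{105\pi},\qquad s^{-2}G(\sqrt s\,h)\to\frac{h^4}{9\pi^2}\qquad(s\to\infty).
\]
Choose $n_j$ increasing so fast that $1/n_j$ and the errors in these two limits are $o(h_j^{9/2})$. This contradicts Theorem \ref{main} along $(n_j,v_j,h_j)$. \qed

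\subsection{Proof of Theorem \ref{barrier}}
The constants $C_{n,v}$ are bounded, and they are at least $\frac{22}{315\pi}-\frac{16}{81\pi^3}>0$. Also
\[
s_n^{-1/4}x^{9/2}=(16\sqrt2+o(1))s_n^2d_n^{9/2},\qquad2n\le s_n\le4n.
\]
So (1) follows from Theorem \ref{main}. Subtracting the expansions for the two ensembles gives (2), because $C_{3j,3j}-C_{4j,0}=16/(2835\pi)$.

Suppose that sequences as in (3) exist. Put $t_i=1-is^{-4/9}$ and $t_i'=(t_i-b_j)/a_j$. By \eqref{mdp} and the monotonicity of distribution functions, $1-t_i'\sim1-t_i$. Write $t_i=e^{-h_i/2}$ and $t_i'=e^{-h_i'/2}$. For $h\sim h_i$, Lemma \ref{integrals}(2) gives
\[
\frac d{dh}\bigl(s^{1/4}F(\sqrt s\,h)-G(\sqrt s\,h)\bigr)\sim\frac4{15\pi}s^2h_i^{5/2}.
\]
The number $s^2h_i^{9/2}$ has a positive finite limit. Theorem \ref{main} and the mean value theorem therefore yield
\[
\frac4{15\pi}s^2h_i^{5/2}(h_i'-h_i)\sim\frac{16}{2835\pi}s^2h_i^{9/2},\qquad\text{so that}\qquad t_i-t_i'\sim\frac8{189}\,i^2s^{-8/9}.
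\]
The second difference of $t_i-t_i'$ over $i=1,2,3$ is thus nonzero for large $j$. But $t_i-t_i'$ is an affine function of $i$, a contradiction. \qed

\section{Proofs of Lemmas}

\begin{proof}[\bf Proof of Lemma \ref{bessel}]
Let $y(\xi)=K_v(2\sqrt{n(n+v)}\,e^\xi)$ and $\rho(\xi)=(v^2+4n(n+v)e^{2\xi})^{1/2}$. Bessel's equation reads $y''=\rho^2y$. Put $f=-y'/y>0$ and $g=f'=f^2-\rho^2$. Then $sV'=f-\rho(0)$ and $sV''=g$.

We have $(gy^2)'=-2\rho\rho'y^2$, and $gy^2\to0$ at $+\infty$. Since $\rho\rho'$ is a multiple of $e^{2\xi}$,
\begin{equation}\label{riccati}
g(\xi)=2\rho(\xi)\rho'(\xi)\int_0^\infty\exp\Bigl(2r-2\int_\xi^{\xi+r}f\Bigr)dr.
\end{equation}
In particular $g>0$, so $V$ is convex and $f\ge\rho$.

For $\xi\ge-1$ we have $\rho\ge2$ and $0\le\rho'\le\rho$. Inserting $f(\xi+r)\ge\rho(\xi)$ in \eqref{riccati} gives
\[
g\le\frac{\rho\rho'}{\rho-1}\le\rho'+2\le2\rho,\qquad\text{whence}\qquad0\le f-\rho=\frac g{f+\rho}\le1.
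\]
Inserting $f(\xi+r)\le\rho(\xi)e^r+1$ then gives
\[
g\ge2\rho\rho'\int_0^\infty\frac{e^{-2\rho t}}{1+t}\,dt\ge\frac{2\rho\rho'}{2\rho+1}\ge\rho'-1.
\]
Thus $|V'(0)|\le1/s$ and $|V''-\rho'/s|\le2/s$ on $[-1,1]$. With $\lambda=4n(n+v)/(2n+v)^2\in(0,1]$,
\[
\rho'(\xi)/s=e^{2\xi}\bigl(1+\lambda(e^{2\xi}-1)\bigr)^{-1/2}=1+(2-\lambda)\xi+O(\xi^2)
\]
uniformly on $[-1,1]$, and $2-\lambda=\beta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{quantile}]
Let $\pi_t$ be the density and $\Pi_t$ its distribution function. By the implicit function theorem, $u$ is $C^2$ in $t$ and $\partial_tu=X(u)$, where $X=-\partial_t\Pi_t/\pi_t$. We have $X(\xi_0)=0$ and $X(b(t))=b'(t)$.

The identity $(X\pi_t)'=-\partial_t\pi_t$ says that $X'-W_\xi X-W_t$ does not depend on $\xi$. Hence
\[
X''-W_\xi X'-W_{\xi\xi}X=W_{\xi t}.
\]
At an interior positive maximum or negative minimum of $X$, this gives $|X|\le\frac2s|W_{\xi t}|$. The first assertion follows. For the second, take $W=(1-t)W^0+tW^1$.
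\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{harmonic}]
We use a form of Rellich's identity. In the $w$-plane the domain is a Jordan domain with $C^2$ boundary. Let $\varphi$ map the unit disc conformally onto it, with $\varphi(0)=0$. By the Kellogg--Warschawski theorem \cite[Theorem 3.5]{Pommerenke}, $\varphi'$ extends continuously and without zeros to the closed disc.

Parametrize the boundary by $\varphi(e^{-i\vartheta})=e^{-u(\theta)-i\theta}$, so that $\varpi=d\vartheta/d\theta>0$. The analytic function $\varphi(\zeta)/(\zeta\varphi'(\zeta))$ equals $1$ at $0$ and has boundary values $\varpi/(1-iu')$. The mean value property for its real part gives $\av{\varpi^2/(1+u'^2)}=1$. Together with $\av\varpi=1$, this yields
\[
\Bigl\langle\frac{(\varpi-1-u'^2)^2}{1+u'^2}\Bigr\rangle=\av{u'^2}.
\]
As $|u'|\le1$, we obtain $\|\varpi-1\|_2\le(\sqrt2+1)\|u'\|_2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{integrals}]
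(1) Let $\mathcal H$ be the Hilbert transform, so that $|D|_\RR f=\mathcal Hf'$. Put $g=(U^2)'$ and $l(y)=\log\bigl|\frac{1+y}{1-y}\bigr|$. Then $l=\pi\mathcal H1_{[-1,1]}$. The function $Q=\mathcal Hg$ is bounded, since $g$ is Lipschitz and compactly supported. On $(-1,1)$, direct integration gives
\begin{equation}\label{Q}
\pi|D|_\RR U=4+U'l,\qquad\pi Q=8U-\tfrac83+gl,\qquad U|D|_\RR U=\tfrac12Q+\tfrac4{3\pi}.
\end{equation}
Integrating by parts with $l'=2/U$, and using Plancherel's identity for the last formula, we get
\[
\int_{-1}^1Q=\frac8{3\pi},\qquad\int UQ=\int U^2Q=\frac{32}{9\pi},\qquad\int_\RR Q^2=\int g^2=\frac{256}{105}.
\]
Integrate Cotlar's identity $Q^2-g^2=2\mathcal H(gQ)$ over $[-1,1]$. The right side gives $-\frac2\pi\int gQl$. By \eqref{Q},
\[
3\int_{-1}^1Q^2=\int g^2+\frac2\pi\int_{-1}^1\Bigl(8U-\frac83\Bigr)Q=\frac{256}{105}+\frac{128}{3\pi^2}.
\]
So $\int_{|y|>1}Q^2=\frac{512}{315}-\frac{128}{9\pi^2}$. By \eqref{Q} and $UU'=g/2$, the expression in the lemma equals
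\[
\frac38\int_{|y|>1}Q^2-\frac2{3\pi}\int_{-1}^1Q=\frac{64}{105}-\frac{64}{9\pi^2}.
\]

(2) The formula for $G$ is the usual double integral representation of the $\dot H^{1/2}$ norm. Let $X=1+|x|$. By \eqref{psi}, the $L^2(\RR)$ norms of $\partial_x^2\phi_x$, $\partial_x\partial_y\phi_x$, $\partial_x\phi_x$ and $\partial_y\phi_x$ are respectively $O(X^{1/4})$, $O(X^{3/4})$, $O(X^{5/4})$ and $O(X^{7/4})$. The bounds on $G'$ and $G''$ follow from $|\int f|D|_\RR g|\le\|f\|_{L^2}\|g'\|_{L^2}$. The decay at $-\infty$ follows from the second line of \eqref{psi}.

As $x\to+\infty$, \eqref{psi} gives
\[
\pi F'(x)=\int_0^x\sqrt r\,(x-r)\,dr+O(x^{3/2}),
\]
which proves the assertions on $F'$ and $F$. Finally, $x^{-2}\phi_x(\sqrt x\,\cdot)\to-U^2/2$ in $H^1(\RR)$. By scale invariance, $x^{-4}G(x)\to\frac1{32\pi}\int U^2Q=\frac1{9\pi^2}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{estimates}]
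\emph{Step 1: expansion of $L$.} We use the standard Jackson and Bernstein inequalities (see \cite{Zygmund}). For smooth $f$,
\[
\|Tf\|_1\lesssim\|f\|_1,\qquad\|f-Tf\|_1\lesssim\delta^r\|f^{(r)}\|_1\quad(r\le3).
\]
For trigonometric polynomials of degree at most $2/\delta$,
\[
\|f'\|_1+\||D|f\|_1\lesssim\delta^{-1}\|f\|_1,\qquad\||D|f\|_1\lesssim\Lambda\|f'\|_1.
\]
The two bounds on $|D|f$ come from the Fej\'er kernel and the conjugate Dirichlet kernel. All these inequalities apply to $f'$ as well, so they hold with $\NN$ in place of $\|\cdot\|_1$.

We have $\ell'=-s\mu b'$ and $\mu'=-\psi''(\sqrt s\,b)b'$. The function $\psi''(\sqrt s\,b)$ has bounded supremum and total variation, because $b$ has two monotone pieces. Also $|\mu|\lesssim\delta$ on $J$ and $|\mu|\lesssim e^{-S}$ off $J$. With \eqref{b}, these facts give
\begin{equation}\label{norms}
\begin{gathered}
\NN(\mu)\lesssim\delta,\qquad\NN(\mu')\lesssim\eps,\qquad\NN(\ell')\lesssim S/\eps,\qquad\NN(\ell'')\lesssim S/\delta,\\
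\NN(q)\lesssim S\Lambda/\eps,\qquad\NN(q')\lesssim S\Lambda/\delta,\qquad\NN(\ell_1')\lesssim S\Lambda,\qquad\NN(|D|\ell_1)\lesssim S\Lambda^2.
\end{gathered}
\end{equation}
Expanding the exponential in \eqref{L}, we write
\begin{equation}\label{LR}
L=\ell-(\xi-\mu)q+R,\qquad R=\sum_{r\ge0}\xi^rR_r(\theta),
\end{equation}
where
\[
R_0=T\ell-\ell+(T\mu-\mu)q,\qquad R_1=-|D|\ell_1,\qquad R_r=\frac{(-|D|)^r}{r!}(\ell_0+\ell_1)\quad(r\ge2).
\]
Apply Jackson's inequality to $R_0$ and Bernstein's to the other terms, recalling that $|D|^2f=-f''$. Then \eqref{norms} yields
\begin{equation}\label{R}
\sum_{r\ge0}(3\Delta)^r\NN(R_r)\lesssim\delta^2\NN(\ell'')+\delta\NN(\mu')\NN(q)+\delta\NN(|D|\ell_1)\lesssim S\delta\Lambda^2.
\end{equation}
In $L^1$ one more derivative is available, and the same argument gives
\begin{equation}\label{Rrest}
\begin{aligned}
&\Bigl\|\sup_{|\xi|\le\Delta}\bigl|R+\xi|D|\ell_1+\tfrac12\xi^2\ell_0''\bigr|\Bigr\|_1\\
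&\qquad\lesssim\delta^3\Lambda\|\ell'''\|_1+\delta^2\|\mu''\|_1\|q\|_\infty+\delta^2\|\ell_1''\|_1\lesssim S\delta^2\Lambda.
\end{aligned}
\end{equation}
Since $b\ge-\delta$, we have $\|\ell\|_\infty\le(\frac12+o(1))S$. The other terms of \eqref{LR} are $o(S)$ on $\xi=-2\Delta$. The maximum principle proves (1).

\emph{Step 2: quantiles.} For $0\le t\le1$ let
\[
W_t=\frac{s\xi^2}2-q\xi+t(R+Y).
\]
By \eqref{Y} and \eqref{R}, on $|\xi|\le\Delta$ we have $|\partial_\xi(R+Y)|\lesssim S\Lambda^2$ and $\partial_\xi^2W_t=s(1+O(\delta\Lambda^2))$. Denote by $\EE_t$ and $u_t$ the expectation and the quantiles of the density proportional to $e^{-W_t}$ on $[-\Delta,b(\theta)]$. In particular $u=u_1$. Lemma \ref{quantile}, with parameter $\theta$, gives
\[
|\partial_\theta u_t|\le\Gamma:=|b'|+\frac2s\Bigl(|q'|+\sum_{r\ge1}r\Delta^{r-1}|R_r'|\Bigr).
\]
For $r\ge1$ we have $\|R_r'\|_1\le\NN(R_r)$ and $\|R_r'\|_\infty\lesssim\NN(R_r)/\delta$. Since $S/s=\delta^2$, it follows from \eqref{norms} and \eqref{R} that
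\begin{equation}\label{Gamma}
\|\Gamma\|_1\lesssim\delta,\qquad\|\Gamma\|_\infty\lesssim\eps.
\end{equation}
This proves (2).

Put $\nu=\min(b,0)$. Under $\gamma$ conditioned on $[-\Delta,b]$, the mean of $|\xi-\nu|$ is $O(s^{-1/2})$. The second part of Lemma \ref{quantile} therefore gives
\begin{equation}\label{conc}
\EE_t|\xi-\nu|\lesssim s^{-1/2}+\frac{\|q\|_\infty+S\Lambda^2}s\lesssim\delta(S^{-1/2}+\eps\Lambda)=o(\delta\Lambda^{-2}).
\end{equation}

Off $J$ we need a finer estimate for $Y$. Let $\EE_t^0$ refer to the density proportional to $\gamma e^{-tY}$ on $[-\Delta,b(\pi)]$. By \eqref{tail},
\[
\int_0^1\EE_t^0Y\,dt=\log\int_{-\Delta}^{b(\pi)}\gamma-\log\int_{-\Delta}^{b(\pi)}p=O(e^{-S}).
\]
As in \eqref{conc}, $\EE^0_t|\xi|=o(\delta)$. For $\theta\notin J$, Lemma \ref{quantile} and $|Y'|\lesssim S$ give
\[
|\EE_tY-\EE_t^0Y|\lesssim\frac Ss\Bigl(|q|+\sup_{|\xi|\le\Delta}|\partial_\xi R|\Bigr).
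\]
The expression in parentheses has $L^1$ norm $O(S\Lambda)$. Consequently
\begin{equation}\label{Yoff}
Y(0)=o(S\delta),\qquad\Bigl\|1_{J^c}\int_0^1\EE_tY\,dt\Bigr\|_1\lesssim S\delta^2\Lambda.
\end{equation}

\emph{Step 3: the function $m$.} Put $z=\sqrt s\,b$ and $\eta=q/\sqrt s$. Then $\eta_*:=\|\eta\|_\infty\lesssim\eps\Lambda\sqrt S$. By \eqref{LR} and a Gaussian integration, $m=m_0+m_1+m_2$, where
\begin{equation}\label{m}
\begin{aligned}
m_0&=\log\bigl(1-\Phi(-\sqrt s\,\Delta-\eta)/\Phi(z-\eta)\bigr),\\
m_1&=\frac{\eta^2}2+\psi(z-\eta)-\psi(z)+\eta\psi'(z)=\eta^2\int_0^1(1-t)\bigl(1+\psi''(z-t\eta)\bigr)dt,\\
m_2&=-\int_0^1\EE_t(R+Y)\,dt.
\end{aligned}
\end{equation}
Since $z\ge-\sqrt S$ and $\sqrt s\,\Delta=100\sqrt S$, we have $\NN(m_0)\lesssim e^{-S}$.

Next, $\|m_1\|_1\le\|q\|_2^2/s\le\|\ell'\|_2^2/s\lesssim S\eps^3$. As a function of $(z,\eta)$, $m_1$ satisfies
\[
|\partial_\eta m_1|\le|\eta|,\qquad|\partial_zm_1|\le\eta_*\int_{z-\eta_*}^{z+\eta_*}|\psi'''|.
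\]
We integrate the second bound in the variable $z$ on each of the two monotone pieces of $b$. This gives
\[
\|m_1'\|_1\lesssim\eta_*\|\eta'\|_1+\eta_*^2\lesssim S\delta\Lambda^2.
\]

Finally, $\|m_2\|_1\lesssim\eps S\delta\Lambda^2$ by \eqref{R}, \eqref{Y} and \eqref{Yoff}. Write $\EE_t(R+Y)$ as the integral over $\omega$ of $(R+Y)(u_t(\omega,\theta),\theta)$ and differentiate in $\theta$. By \eqref{R} and \eqref{Gamma},
\[
\|m_2'\|_1\lesssim\sum_{r\ge0}\Delta^r\|R_r'\|_1+S\Lambda^2\|\Gamma\|_1\lesssim S\delta\Lambda^2.
\]
This proves (3).
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{value}]
We keep the notation of the preceding proof. For Lipschitz $f$ supported in $[-1,1]$, the function $|D|f$ is the periodization of $|D|_\RR f$. Hence
\begin{equation}\label{line}
|D|_\RR f(\theta)=O(\|f\|_1\theta^{-2})\quad(|\theta|\ge\pi),\qquad|D|f-|D|_\RR f=O(\|f\|_1)\quad(|\theta|\le\pi).
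\end{equation}
Put $\hat b=\kappa\theta^2-a$, and let $\hat\ell,\hat\mu$ be the functions on $\RR$ obtained from $\ell,\mu$ by replacing $b$ with $\hat b$. Put also
\[
\nu_*=\min(\hat b,0),\qquad\ell_*=-s\nu_*^2/2.
\]

\emph{Step 1: the value $L(\infty)=\av\ell+\av{\mu\,T^2|D|\ell}$.} On the set $\{B\le\Delta/2\}\subset J$ we have $b=\hat b+\kappa_4\theta^4+O(\delta^3)$. There \eqref{psi} gives
\[
\ell=\hat\ell-s\kappa_4\theta^4\nu_*+o(S\delta),\qquad\mu=\hat\mu+O(\delta^2).
\]
Elsewhere $\ell,\hat\ell,\mu,\hat\mu$ are $O(e^{-S})$. Since $\int y^4U=4/35$,
\begin{equation}\label{first}
\av\ell=\frac{s^{-1/4}}{2\pi\sqrt\kappa}\int_\RR\phi_{x_k}+\frac{2\kappa_4}{35\pi\kappa^{5/2}}\,sa_+^{7/2}+o(S\eps^3).
\end{equation}

In the second term, removing $T^2$ costs $O(\delta^2\|\mu'\|_2\|\ell''\|_2)$, by Parseval's identity. We may cut off $\hat\ell$ and $\hat\mu$ smoothly to $[-1,1]$, which changes them by $O(e^{-S})$ in $H^1(\RR)$. Replacing $\ell,\mu$ by $\hat\ell,\hat\mu$ then costs at most
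\[
\|\ell-\hat\ell\|_2\|\mu'\|_2+\|\mu-\hat\mu\|_2\|\hat\ell'\|_2.
\]
Passing to the line costs $O(\|\hat\mu\|_1\|\hat\ell\|_1)$, by \eqref{line}. Each of these errors is $O(S\delta^2)$. In the variable $y=s^{1/4}\sqrt\kappa\,\theta$ we have $\hat\ell=\phi_x$ and $\hat\mu=s^{-1/2}\partial_x\phi_x$, evaluated at $x=x_k$. Scale invariance and Lemma \ref{integrals}(2) give
\begin{equation}\label{second}
\av{\mu\,T^2|D|\ell}=\frac1{2\pi}\int_\RR\hat\mu\,|D|_\RR\hat\ell+O(S\delta^2)=\frac2{\sqrt s}G'(x_k)+O(S\delta^2).
\end{equation}

\emph{Step 2: the mean of $m$.} By \eqref{psi}, $\mu=\nu+O(s^{-1/2})$. On $\{\kappa\theta^2\le2\delta\}$ we have $b-\hat b=O(\delta^2)$ and $b'-\hat b'=O(\eps^3)$. The supports of $\nu$ and $\nu_*$ differ by a set of measure $O(\eps^3)$. Using also $\ell'=-s\mu b'$, Jackson's inequality and \eqref{norms}, we get
\begin{equation}\label{limits}
\begin{gathered}
\|T\mu-\nu_*\|_\infty+\|\nu-\nu_*\|_\infty=o(\delta),\\
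\|\nu'-\nu_*'\|_2=o(\eps^{3/2}),\qquad\|\ell_0'-\ell_*'\|_2=o(S\eps^{-1/2}).
\end{gathered}
\end{equation}
The norms $\|\nu_*\|_\infty$, $\|\nu_*'\|_2$ and $\|\ell_*'\|_2$ are $O(\delta)$, $O(\eps^{3/2})$ and $O(S\eps^{-1/2})$.

In $m_2$, we discard the remainder \eqref{Rrest} and replace $\xi$ by $\nu$ using \eqref{conc}. This is allowed because $\||D|\ell_1\|_1+\delta\|\ell_0''\|_1\lesssim S\eps\Lambda^2$. We treat $Y$ on $J$ by \eqref{Y}, \eqref{conc} and the first part of \eqref{Yoff}, and off $J$ by its second part. The result is
\[
\av{m_2}=\bigl\langle\nu|D|\ell_1+\tfrac12\nu^2\ell_0''\bigr\rangle-\frac{s\beta}6\bigl\langle(\nu_*-c)^3+c^3\bigr\rangle+o(S\eps^3).
\]
The term containing $\beta$ is the one in the lemma, since $\nu_*-c=\kappa\theta^2-h$ where $\nu_*\ne0$. By self-adjointness of $|D|$, integration by parts and \eqref{limits}, the first term equals
\begin{equation}\label{third1}
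\bigl\langle(T\mu)\,q\,|D|\nu-\nu\nu'\ell_0'\bigr\rangle=\bigl\langle\nu_*(q_*|D|\nu_*-\nu_*'\ell_*')\bigr\rangle+o(S\eps^3),\qquad q_*:=|D|\ell_*.
\end{equation}

By \eqref{m}, $m_1=q^2\Theta/(2s)$, where
\[
\Theta=2\int_0^1(1-t)\bigl(1+\psi''(z-t\eta)\bigr)dt\in[0,1].
\]
By \eqref{limits}, replacing the factor $q^2$ by $q_*^2$ changes $\av{m_1}$ by $o(S\eps^3)$. Fix $0<r<1$. Outside $\{|\hat b|\le r\delta\}$, the functions $b$ and $\hat b$ have the same sign and $|z|\ge r\sqrt S/2$, while $\eta_*=o(\sqrt S)$. So $\Theta-1_{\{\nu_*=0\}}\to0$ uniformly there. The excluded set has measure $O(\sqrt r\,\eps)$, and $\|q_*\|_\infty\lesssim S/\eps$ by Lemma \ref{integrals}(1) and \eqref{line}. Its contribution is thus $O(\sqrt r\,S\eps^3)$. As $r$ is arbitrary,
\begin{equation}\label{third2}
\av{m_1}=\frac1{2s}\bigl\langle q_*^2\,1_{\{\nu_*=0\}}\bigr\rangle+o(S\eps^3).
\end{equation}

The main terms of \eqref{third1} and \eqref{third2} vanish if $a\le0$. If $a>0$, we pass to the line by \eqref{line}, at a cost $o(S\eps^3)$, and substitute $\theta=\sqrt{a/\kappa}\,y$. Then $\nu_*=-aU$ and $\ell_*=-sa^2U^2/2$. By Lemma \ref{integrals}(1), the two main terms add up to
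\[
\frac{s\sqrt\kappa\,a^{7/2}}{2\pi}\cdot64c_0.
\]
Together with \eqref{first}, \eqref{second} and the term containing $\beta$, this is the asserted formula.
\end{proof}

\end{document}
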